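# The optimal error constant for linear complementarity problems of strong SDD₁ and strong SDD₁-B matrices: two-sided bounds and limits of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a P-matrix $A$, the best constant in the natural residual error bound of the linear complementarity problem is $\kappa(A)=\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty$. The known bounds for strong SDD₁ and strong SDD₁-B matrices can exceed it by an arbitrarily large factor. We prove that $\|A^{-1}\|_\infty\le\kappa(A)\le2\|A^{-1}\|_\infty$ for every SDD₁ matrix, strong or not, with diagonal entries in $(0,1]$. Unless P = NP, no polynomial-time bound achieves a constant factor below 2, even for unit triangular strong SDD₁ matrices. For arbitrary positive diagonal entries we obtain the factor 3. For strong SDD₁-B matrices of order $n$ we give a polynomial-time bound within the factor $6n-3$. On this class no constant factor is possible unless P = NP, and no factor $n^{1-\varepsilon}$ is possible if the Small Set Expansion Hypothesis holds and NP ⊄ BPP.

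**Keywords:** linear complementarity problems; error bound; strong SDD₁ matrices; strong SDD₁-B matrices; hardness of approximation

**Mathematics Subject Classification:** 15A60, 65G50, 68Q17, 90C33

## 1. Introduction

Obstacle problems, optimal stopping and quadratic programs all lead to the linear complementarity problem $LCP(A,q)$, see [1]. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, it asks for a vector $x$ with

$$x\ge0,\qquad Ax+q\ge0,\qquad x^T(Ax+q)=0.$$

If $A$ is a P-matrix, that is, if its principal minors are positive, there is exactly one solution $x^*$. Write $\|\cdot\|$ for the infinity norm, $r(x)=\min\{x,Ax+q\}$ and $D=\operatorname{diag}(d)$. Chen and Xiang [2] proved that

$$\|x-x^*\|\le\kappa(A)\|r(x)\|,\qquad \kappa(A):=\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|. \tag{1.1}$$

No smaller constant works for all $q$ and $x$. Dussault and Gilbert [3] showed that the maximum is attained at one of the $2^n$ vertices of the cube. Zamani and Hladík [4] showed that the analogous constant for absolute value equations is NP-hard to compute exactly.

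Much work has gone into computable upper bounds for $\kappa(A)$. For a nonsingular H-matrix with positive diagonal part $\Lambda$ and comparison matrix $\langle A\rangle$, it is proved in [2] that

$$\kappa(A)\le\|\langle A\rangle^{-1}\max\{\Lambda,I\}\|. \tag{1.2}$$

Entrywise bounds are known for many classes. García-Esnaola and Peña [5] treated B-matrices. Geng and Sun [6] treated the strong SDD₁ matrices of [7] and introduced strong SDD₁-B matrices. Hu, Liu and Zeng [8] treated Peña's larger classes of SDD₁ matrices and B₁-matrices [9].

These bounds are compared with one another, but the question behind them is how close a computable bound can come to $\kappa(A)$ itself. Examples 1 and 2 below show that they can miss it by an arbitrarily large factor. By a *polynomial-time bound of ratio $\alpha$* for a class, we mean a deterministic polynomial-time algorithm which, for every rational matrix $A$ in the class, returns a number $\hat\kappa$ with

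$$\kappa(A)\le\hat\kappa\le\alpha\,\kappa(A).$$

In this paper we prove the following, for every fixed $\varepsilon\in(0,1)$.

| Class | Ratio achieved | Ratio excluded |
|---|---|---|
| strong SDD₁, $0<a_{ii}\le1$ | $2$ (Theorem 1) | $2-\varepsilon$, if P ≠ NP (Theorem 3) |
| strong SDD₁, $a_{ii}>0$ | $3$ (Theorem 2) | $2-\varepsilon$, if P ≠ NP (Theorem 3) |
| strong SDD₁-B | $6n-3$ (Theorem 4) | every constant, if P ≠ NP (Theorem 5); $n^{1-\varepsilon}$, if SSEH holds and NP ⊄ BPP (Theorem 6) |

Here SSEH is the Small Set Expansion Hypothesis of Raghavendra and Steurer [10]. The achieved ratios hold on the corresponding larger classes of [9].

The first row is the main result. Its normalization is reached by dividing $A$ and $q$ by a positive number, which does not change $x^*$. It says that the worst of the $2^n$ vertex matrices has an inverse at most twice as large as $A^{-1}$, whatever the signs of the off-diagonal entries. It also says that, unless P = NP, no efficient method has a better constant ratio than the formula $2\|A^{-1}\|$. For a given $x$, one linear solve yields an error estimate at least as good as this formula.

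## 2. Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$, let $e$ be a vector of ones, and let $e_i$ be a unit coordinate vector. Inequalities, moduli, and maxima and minima of two arrays are taken entrywise. Put $A_D=I-D+DA$, where always $0\le d_i\le1$. When $d$ is the indicator vector of $J\subseteq N$, we write $A_J$. For $S\subseteq N$, put $\overline S=N\setminus S$, $r_i(A)=\sum_{j\ne i}|a_{ij}|$ and $r_i^S(A)=\sum_{j\in S\setminus\{i\}}|a_{ij}|$. A matrix is SDD if $|a_{ii}|>r_i(A)$ for all $i$.

With a matrix $M=(m_{ij})$ having positive diagonal entries we associate

$$\Lambda=\operatorname{diag}(m_{ii}),\qquad P=I-\Lambda^{-1}M,\qquad \rho=|P|e,\qquad w=\min\{\rho,e\}. \tag{2.1}$$

Thus $\rho_i=r_i(M)/m_{ii}$. Such an $M$ is a nonsingular H-matrix exactly when $|P|^k\to0$, and it is then a P-matrix [1]. We need the next two definitions only for positive diagonals.

**Definition 1.** [9] $M$ is an *SDD₁ matrix* if $|P|w<e$.

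**Definition 2.** [7] $M$ is a *strong SDD₁ matrix* if, for some $S\subseteq N$:

- (i) $m_{ii}>r_i(M)$ whenever $i\in S$ and $r_i^{\overline S}(M)=0$;
- (ii) $m_{jj}>r_j(M)$ whenever $j\in\overline S$;
- (iii) $(m_{ii}-r_i^S(M))m_{jj}>r_i^{\overline S}(M)r_j(M)$ whenever $i\in S$, $j\in\overline S$ and $m_{ij}\ne0$.

**Definition 3.** [6, 9] Write $A=B^++r^+e^T$, where $r_i^+=\max\{0,a_{ij}:j\ne i\}$. Suppose that $B^+$ has positive diagonal entries. Then $A$ is a *B₁-matrix* if $B^+$ is SDD₁, and a *strong SDD₁-B matrix* if $B^+$ is strong SDD₁.

The off-diagonal entries of $B^+$ are nonpositive, and B₁-matrices are P-matrices [9].

**Lemma 1.** *Let $A$ be a P-matrix.*

- (i) [2] *Every $A_D$ is nonsingular, and for all $q,x$ there is a $D$ with $r(x)=A_D(x-x^*)$.*
- (ii) [3] *$\kappa(A)=\max_{J\subseteq N}\|A_J^{-1}\|$.*
- (iii) *$\kappa(A)$ is the least constant for which (1.1) holds for all $q$ and $x$.*

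*Proof of (iii).* Let $d$ be the indicator vector of $J$ and take $q=e-d-Ad$. Then $x^*=d$, and $r(x^*+z)=A_Jz$ for all small $z$. Now use (ii). □

**Lemma 2.** *Let $M$ have positive diagonal entries.*

- (i) *If $M$ is strong SDD₁, then it is SDD₁.*
- (ii) *If $M$ is SDD₁, then $|P|w\le w$ and $|P|^k\to0$.*
- (iii) *If $M=\begin{pmatrix}M_{11}&M_{12}\\0&I\end{pmatrix}$ and $M_{11}$ is SDD, then $M$ is strong SDD₁.*

The inclusions between classes in (i) and (ii) are known [7, 9]. We include the short proofs.

*Proof.* (i) Rows covered by conditions (i) and (ii) of Definition 2 satisfy $(|P|w)_i\le\rho_i<1$. For any other row $i$, choose $j\in\overline S$ with $m_{ij}\neq0$ and $\rho_j$ largest. Then $m_{ii}(|P|w)_i\le r_i^S(M)+r_i^{\overline S}(M)\rho_j<m_{ii}$.

(ii) We have $|P|w\le\rho$, and $|P|w\le\lambda e$ for some $\lambda\in(0,1)$. Hence $|P|w\le w$ and $|P|^2w\le\min\{\lambda\rho,\lambda e\}=\lambda w$. Since $|P|e=\rho$ is bounded by a multiple of $w$, it follows that $|P|^ke\to0$.

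(iii) Take for $S$ the first block. Then $r_j(M)=0$ for $j\in\overline S$, and $m_{ii}>r_i^S(M)$ for $i\in S$. □

The inequality $|P|w\le w$ lets us use the following maximum principle, familiar from optimal stopping.

**Lemma 3.** *Suppose that $|P|^k\to0$, $\phi\ge0$ and $|P|\phi\le\phi$. If $|z|\le\max\{\phi,|P||z|\}$, then $|z|\le\phi$.*

*Proof.* Let $v=\max\{|z|-\phi,0\}$. If $v_i>0$, then $v_i\le(|P||z|)_i-(|P|\phi)_i\le(|P|v)_i$. Hence $0\le v\le|P|^kv\to0$. □

For $f\in\mathbb R^n$ define

$$\begin{aligned}X(M,f)&=\{x:\ \|M_Dx-Df\|\le1\text{ for some }D\}\\&=\{x:\ \min\{x,Mx-f\}\le e,\ \ \max\{x,Mx-f\}\ge-e\}.\end{aligned}$$

Both descriptions say that, for each $i$, the segment from $x_i$ to $(Mx-f)_i$ meets $[-1,1]$. For a P-matrix $A$,

$$\kappa(A)=\max\{\|x\|:x\in X(A,0)\}. \tag{2.2}$$

We shall compare $X(M,f)$ with a polyhedron. For $\theta\ge1$ put

$$c_i^\pm=\max\Big\{\frac{1\pm f_i}{m_{ii}},\ 1-\theta\rho_i\Big\},\qquad X_\theta(M,f)=\{y:-c^-\le y-Py\le c^+\}. \tag{2.3}$$

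Note that $c^++c^->0$. We write $\operatorname{med}$ for the median of three numbers.

**Lemma 4.** *Let $M$ be an SDD₁ matrix with positive diagonal entries, and fix $\theta\ge1$.*

- (i) *If $y\in X_\theta(M,f)$ and $\|y\|\le\theta$, then $y\in X(M,f)$.*
- (ii) *For all $x,f$, the system*
$$y_i=\operatorname{med}\{(Py)_i-c_i^-,\ x_i,\ (Py)_i+c_i^+\},\qquad i\in N, \tag{2.4}$$
*has a unique solution $y(x,f)$. It lies in $X_\theta(M,f)$, it is continuous in $(x,f)$, and $y(0,0)=0$. If $P\ge0$, it is nondecreasing in $(x,f)$.*
- (iii) *If $x\in X(M,f)$ and $\|y(x,f)\|\le\theta$, then $\|x\|\le3\theta$.*

*Proof.* (i) If $c_i^+=(1+f_i)/m_{ii}$, then $(My-f)_i\le1$. Otherwise $y_i\le(Py)_i+1-\theta\rho_i\le1$. The lower inequalities are symmetric.

(ii) The right-hand side $\Phi(y)$ of (2.4) satisfies $|\Phi(y)-\Phi(y')|\le|P||y-y'|$. So $\Phi$ is a contraction in the maximum norm weighted by $(I-|P|)^{-1}e$. Its fixed point lies in $X_\theta(M,f)$ by (2.4). Solutions for two sets of data satisfy

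$$|y-y'|\le(I-|P|)^{-1}\big(|x-x'|+\Lambda^{-1}|f-f'|\big),$$

which gives continuity. For $x=f=0$, the vector $0$ is a solution. If $P\ge0$, then $\Phi$ is nondecreasing in $y$, $x$ and $f$. Its iterates from $0$, and hence their limit, are then nondecreasing in $(x,f)$.

(iii) Put $y=y(x,f)$ and $z=x-y$. Suppose that $z_i>0$, so that $y_i=(Py)_i+c_i^+$. There are two cases.

*Case 1.* If $(Mx-f)_i\le1$, then $x_i\le(Px)_i+c_i^+$. Hence $z_i\le(Pz)_i$.

*Case 2.* If $x_i\le1$, then $z_i\le\theta\rho_i-(Py)_i\le2\theta\rho_i$, and also $z_i\le1+\theta\le2\theta$. Hence $z_i\le2\theta w_i$.

The argument for $z_i<0$ is symmetric. Thus $|z|\le\max\{2\theta w,|P||z|\}$. Lemmas 2 and 3 give $\|z\|\le2\theta$, so $\|x\|\le3\theta$. □

We next recall two hard problems. A *Label Cover instance* is a bipartite graph $(U,V,E)$ without isolated vertices, together with a map $\pi_{uv}:\{1,\dots,R\}\to\{1,\dots,Q\}$ for each edge. Its value, $\mathrm{val}$, is the largest fraction of edges with $\pi_{uv}(a_u)=b_v$, over all labelings $(a_u)$, $(b_v)$.

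**Lemma 5.** [11, 12] *For every $\delta\in(0,1)$ there are $R,Q$ for which it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\delta^2$.*

For a bipartite graph $\Gamma$, let $\operatorname{bic}(\Gamma)$ be the largest $k$ such that $\Gamma$ contains the complete bipartite graph $K_{k,k}$. The next lemma is Theorem 3 of Manurangsi [13], in the gap form given by its proof.

**Lemma 6.** [13] *Assume SSEH and NP ⊄ BPP, and fix $\delta\in(0,1/2)$. For bipartite graphs with $m$ vertices on each side, no polynomial-time algorithm distinguishes $\operatorname{bic}(\Gamma)\ge m^{1-\delta}$ from $\operatorname{bic}(\Gamma)\le m^\delta$.*

The last lemma turns the choice of a label into the choice of where to cut a path. It encodes labels by rows of a Hadamard matrix, a device that goes back at least to [14].

**Lemma 7.** *From a Label Cover instance and an integer $m\ge1$ one can construct, in time polynomial in $m$ and the size of the instance, index sets $O\subset S_0$ and $T$ and rational matrices $W\in\mathbb R^{S_0\times S_0}$ and $F\in\mathbb R^{S_0\times T}$ with the following properties. For $J\subseteq S_0$ with diagonal indicator matrix $D$, write $Y_J=(I-DW)^{-1}DF$.*

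- (i) *$|O|=m$ and $|S_0\setminus O|=|U|R$. The matrix $W$ is nonnegative and strictly upper triangular, and its columns indexed by $O$ vanish. Moreover $W^{R+1}=0$, $\|W\|\le1$ and $\|F\|\le1$.*
- (ii) *For every $J$, $\|Y_J\|\le1$, the rows of $Y_J$ outside $J$ vanish, and the rows indexed by $O$ have 1-norm at most $\sqrt{\mathrm{val}}$.*
- (iii) *If $\mathrm{val}=1$, then for some $J\supseteq O$ the rows of $Y_J$ indexed by $O$ all equal one vector of 1-norm 1.*

*Proof.* By adding unused labels, assume that $Q$ is a power of two. Let $h_1,\dots,h_Q$ be the rows of a Sylvester–Hadamard matrix, divided by $Q$. They are orthogonal, with $\|h_b\|_2^2=1/Q$, and

$$\|h_b\|_1=1,\qquad\|h_b-h_{b'}\|_1\le1,\qquad\Big\|\sum_b\alpha_bh_b\Big\|_1\le\|\alpha\|_2. \tag{2.5}$$

The last inequality follows from the Cauchy–Schwarz inequality.

Let $T=V\times\{1,\dots,Q\}$, and let $h_b^v\in\mathbb R^T$ be $h_b$ placed in block $v$. For each vertex put $\mu(\cdot)=\deg(\cdot)/|E|$. Define row vectors

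$$f_{u,a}=\frac1{\deg u}\sum_{uv\in E}h^v_{\pi_{uv}(a)}\quad(1\le a\le R),\qquad f_{u,R+1}=0.$$

By (2.5), $\|f_{u,a}-f_{u,a'}\|_1\le1$ for all $1\le a,a'\le R+1$.

Let $S_0=O\cup(U\times\{1,\dots,R\})$, with $O$ listed first and the pairs in lexicographic order. For $o\in O$, set

$$W_{o,(u,1)}=\mu(u),\qquad W_{(u,a),(u,a+1)}=1\quad(a<R),$$

$$F_o=\sum_u\mu(u)f_{u,1},\qquad F_{(u,a)}=f_{u,a+1}-f_{u,a}.$$

All other entries of $W$ are zero. This gives (i).

Now solve $Y_J=D(F+WY_J)$ backwards along each path. Row $(u,a)$ of $Y_J$ equals $f_{u,a'}-f_{u,a}$. Here $a'$ is the least index $\ge a$ with $(u,a')\notin J$, or $R+1$ if there is none. Let $a_u$ be this index for $a=1$. For $o\in O\cap J$, row $o$ equals

$$\xi=\sum_u\mu(u)f_{u,a_u}.$$

Let $\alpha_{vb}$ be the fraction of the edges $uv$ at $v$ for which $a_u\le R$ and $\pi_{uv}(a_u)=b$. Block $v$ of $\xi$ is $\mu(v)\sum_b\alpha_{vb}h_b$, and $\sum_b\alpha_{vb}\le1$. By (2.5) and the concavity of the square root,

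$$\|\xi\|_1\le\sum_v\mu(v)\sqrt{\max_b\alpha_{vb}}\le\Big(\sum_v\mu(v)\max_b\alpha_{vb}\Big)^{1/2}\le\sqrt{\mathrm{val}}.$$

For the last step, label $u$ by $a_u$ (arbitrarily if $a_u=R+1$) and label $v$ by a maximizing $b$. This proves (ii).

If $(a_u),(b_v)$ satisfy every edge, take $J=S_0\setminus\{(u,a_u):u\in U\}$. Then $\xi=\sum_v\mu(v)h^v_{b_v}$, which has 1-norm 1. This proves (iii). □

To obtain strict dominance we shall damp $W$. Let $L\ge1$, $\lambda=1-1/L$ and

$$Z=(I-\lambda DW)^{-1}=\sum_{k=0}^R\lambda^k(DW)^k.$$

Since $1-\lambda^k\le k/L$, for any $F$ with $\|F\|\le2$ we have

$$\big\|(Z,\ LZDF)-(0,\ LY_J)\big\|\le(R+1)+2\sum_{k=0}^Rk=(R+1)^2. \tag{2.6}$$

## 3. The error constant for linear complementarity problems involving strong SDD₁ matrices

In this section the notation (2.1) refers to $M=A$. We first show that $\langle A\rangle$ in (1.2) may be replaced by $A$ itself, at the cost of a factor 2.

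**Theorem 1.** *Let $A$ be an SDD₁ matrix, for instance a strong SDD₁ matrix, with positive diagonal entries. Put $K=\|A^{-1}\max\{\Lambda,I\}\|$. Given $q$ and $x$, let*

$$\tilde r=\min\{x,\Lambda^{-1}(Ax+q)\},\qquad y=A^{-1}\Lambda\tilde r,$$

*and let $c\ge0$ be the least number with $|Py|\le cw$. Then*

$$|x-x^*-y|\le cw\qquad\text{and}\qquad\|x-x^*\|\le\|y\|+c\le2K\|r(x)\|. \tag{3.1}$$

*Consequently $\kappa(A)\le2K$. If $a_{ii}\le1$ for all $i$, then*

$$\|A^{-1}\|\le\kappa(A)\le2\|A^{-1}\|. \tag{3.2}$$

*Proof.* The number $c$ exists, because row $i$ of $P$ vanishes when $w_i=0$.

The problem $LCP(I-P,\Lambda^{-1}q)$ also has the solution $x^*$. By Lemma 1(i), $\tilde r=(I-DP)(x-x^*)$ for some $D$. On the other hand $\tilde r=(I-P)y$. Therefore $z=x-x^*-y$ satisfies

$$z=DPz-(I-D)Py.$$

Hence $|z|\le\max\{|P||z|,cw\}$, and Lemmas 2 and 3 give $|z|\le cw$. In particular $\|x-x^*\|\le\|y\|+c$.

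Let $G=(g_{ij})=(I-P)^{-1}=A^{-1}\Lambda$ and $\Omega=\max\{I,\Lambda^{-1}\}$, so that $\|G\Omega\|=K$. For real $a,b$ and $\gamma>0$ we have $|\min\{a,\gamma b\}|\le\max\{1,\gamma\}\,|\min\{a,b\}|$. Thus $|\tilde r|\le\Omega|r(x)|$, and

$$|y|\le|G||\tilde r|\le K\|r(x)\|\,e. \tag{3.3}$$

It remains to show that $c\le K\|r(x)\|$. We distinguish two kinds of rows.

*Case 1.* If $\rho_i<1$, then $|(Py)_i|\le\rho_i\|y\|\le w_iK\|r(x)\|$.

*Case 2.* Let $\rho_i\ge1$, so that $w_i=1$. For $t\in[0,2]$, multiplying row $i$ of $P$ by $1-t$ does not increase $|P|$. Hence

$$0\ne\det(I-P+te_ie_i^TP)=\det(I-P)\,\big(1+t(g_{ii}-1)\big),$$

where we used $PG=G-I$. The last factor is therefore positive at $t=2$, which means $g_{ii}>1/2$. So $|g_{ii}-1|\le g_{ii}$, and (3.3) yields

$$|(Py)_i|=|((G-I)\tilde r)_i|\le(|G||\tilde r|)_i\le w_iK\|r(x)\|.$$

This proves (3.1), and Lemma 1(iii) gives $\kappa(A)\le2K$. If $\Lambda\le I$, then $K=\|A^{-1}\|$, and the choice $D=I$ gives the lower bound in (3.2). □

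The estimate $\|y\|+c$ needs one linear solve, and neither $A^{-1}$ nor the set $S$ of Definition 2.

When some diagonal entries exceed 1, $K$ need not be a lower bound for $\kappa(A)$. The next theorem covers this case without rescaling the residual.

**Theorem 2.** *Let $A$ be an SDD₁ matrix with positive diagonal entries. Put*

$$K(\theta)=\big\|A^{-1}\operatorname{diag}\big(\max\{1,\ a_{ii}-\theta r_i(A)\}\big)\big\|,$$

*and let $\theta^*$ be the least $\theta\ge1$ with $K(\theta)\le\theta$. Then*

$$\theta^*\le\kappa(A)\le3\theta^*.$$

*For rational $A$, the number $\theta^*$ is computable in polynomial time.*

*Proof.* The function $K$ is continuous and nonincreasing, so $\theta^*$ exists. By (2.3),

$$K(\theta)=\max\{\|y\|:y\in X_\theta(A,0)\}.$$

Every vector in $X_{\theta^*}(A,0)$ therefore has norm at most $\theta^*$. By Lemma 4(ii), (iii) and (2.2), $\kappa(A)\le3\theta^*$.

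If $\theta^*=1$, the lower bound follows by taking $D=0$. Otherwise $K(\theta^*)=\theta^*$, so some $y\in X_{\theta^*}(A,0)$ has norm $\theta^*$. By Lemma 4(i), $y\in X(A,0)$, and hence $\kappa(A)\ge\theta^*$.

Finally, $\theta^*$ is the minimum of $\theta$ in the linear program with constraints $\theta\ge1$, $v_i\ge1$, $v_i\ge a_{ii}-\theta r_i(A)$ and $|A^{-1}|v\le\theta e$. □

We now show that, unless P = NP, no polynomial-time bound improves on the factor in (3.2).

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, there is no polynomial-time bound of ratio $2-\varepsilon$ for upper triangular strong SDD₁ matrices with unit diagonal.*

*Proof.* Fix a small rational $\delta>0$ and take an instance from Lemma 5. Apply Lemma 7 with $m=1$ and $O=\{o\}$. Append the column $e_o$ to $F$, so that now $\|F\|\le2$. Column $o$ of $W$ is zero, so this appends the column $d_oe_o$ to $Y_J$. By Lemma 7,

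$$\max_J\|Y_J\|=2\ \text{ if }\mathrm{val}=1,\qquad\max_J\|Y_J\|\le1+\delta\ \text{ if }\mathrm{val}\le\delta^2.$$

Let $L=\lceil(R+1)^2/\delta\rceil$, $\lambda=1-1/L$ and

$$A=\begin{pmatrix}I-\lambda W&-LF\\0&I\end{pmatrix}.$$

This matrix is unit upper triangular, and it is strong SDD₁ by Lemma 2(iii). Its lower rows are rows of the identity, so only sets $J\subseteq S_0$ matter in Lemma 1(ii). For these,

$$A_J^{-1}=\begin{pmatrix}Z&LZDF\\0&I\end{pmatrix}.$$

By (2.6), $\|A_J^{-1}\|$ differs from $L\|Y_J\|$ by at most $\delta L$. Thus

$$\kappa(A)\ge(2-\delta)L\ \text{ if }\mathrm{val}=1,\qquad\kappa(A)\le(1+2\delta)L\ \text{ if }\mathrm{val}\le\delta^2.$$

Choose $\delta$ with $(2-\varepsilon)(1+2\delta)<2-\delta$. Then a bound of ratio $2-\varepsilon$ separates the two cases. □

**Remark 1.** The inequality (3.2) and its optimality extend to all nonsingular H-matrices with $0<a_{ii}\le1$. Define

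$$\omega(A)=\min\{\|\phi\|:\ \phi\ge w,\ |P|\phi\le\phi\}.$$

The vector $(I-|P|)^{-1}w$ is feasible here, and $\omega(A)\le1$ for SDD₁ matrices. Applying Lemma 3 to $c\phi$ in the proof of Theorem 1 gives

$$\|A^{-1}\|\le\kappa(A)\le(1+\omega(A))\|A^{-1}\|.$$

For each rational $\omega_0\ge1$, no constant ratio below $1+\omega_0$ is possible on the class $\omega(A)\le\omega_0$ unless P = NP. To see this, take the matrix of Theorem 3 and multiply the off-diagonal entries of row $o$ by $\omega_0$, except the entry in the appended column. The vector $\phi$ equal to $\omega_0$ at $o$, to 1 on the rest of $S_0$ and to 0 elsewhere shows that $\omega(A)\le\omega_0$. In $A_J^{-1}$, the entries in the same positions are multiplied by $\omega_0$ and nothing else changes. The two cases become $\kappa(A)\ge(1+\omega_0-\omega_0\delta)L$ and $\kappa(A)\le(1+2\omega_0\delta)L$.

**Example 1.** For $0<a<1$, consider the SDD matrix

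$$A=\begin{pmatrix}1&a\\-a&1\end{pmatrix}.$$

Lemma 1(ii) gives $\kappa(A)=1+a$, while $\|A^{-1}\|=(1+a)/(1+a^2)$. Their quotient tends to 2 as $a\to1$, so the constant in (3.2) is sharp already for $n=2$.

A bound that depends only on the moduli of the entries must also hold for $\langle A\rangle$. It is therefore at least $\kappa(\langle A\rangle)=1/(1-a)$. This applies to (1.2) and to Theorem 1 of [6]. For $a=0.99$ all such bounds are at least $100$, whereas $\kappa(A)=1.99$ and (3.2) gives $\kappa(A)\le2.01$.

## 4. The error constant for linear complementarity problems involving strong SDD₁-B matrices

In this section the notation (2.1) refers to $M=B^+$, so $P\ge0$. The bounds in [5, 6, 8] pass through the inequality

$$\kappa(A)\le(n-1)\kappa(B^+), \tag{4.1}$$

which discards the rank-one part of $A$. We keep that part as one scalar variable.

Call a vector *balanced at level $\theta$* if its largest entry is $\theta$ and its smallest entry is $-\theta$. Call $\theta\ge1$ *admissible* if some $(y,s)\in\mathbb R^{n+1}$ is balanced at level $\theta$ and satisfies $y\in X_\theta(B^+,nsr^+)$. Let $\tau$ be the supremum of the admissible numbers, with $\tau=1$ if there are none.

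**Theorem 4.** *Let $A\in\mathbb R^{n\times n}$ be a B₁-matrix, for instance a strong SDD₁-B matrix. Then*

$$\tau\le\kappa(A)\le(6n-3)\,\tau.$$

*For rational $A$, the number $\tau$ is computable in polynomial time.*

*Proof.* Since $M=B^+$ is a nonsingular M-matrix, there is a $v>0$ with $Mv>0$. Then $M_Dv>0$, so $M_D^{-1}\ge0$ for every $D$. Given $D$ and a vector $b$ with $\|b\|\le1$, put

$$x(s)=M_D^{-1}(b+nsDr^+),\qquad z(s)=(x(s),s). \tag{4.2}$$

Then $x(s)\in X(M,nsr^+)$, and every entry of $z(s)$ is nondecreasing in $s$. There is exactly one $s_0$ with $e^Tx(s_0)+ns_0=0$. At this value $x(s_0)=A_D^{-1}b$ and $|s_0|\le\|x(s_0)\|$. Hence $\|z(s_0)\|\le\kappa(A)$.

*Lower bound.* Suppose that $(y,s)$ shows $\theta$ to be admissible. By Lemma 4(i), $(y,s)=z(s)$ for some $D$ and $b$. This vector has entries $\theta$ and $-\theta$. By monotonicity, $\|z(s_0)\|\ge\theta$ on whichever side of $s$ the point $s_0$ lies. So $\theta\le\kappa(A)$. Since also $\kappa(A)\ge1$, we get $\tau\le\kappa(A)$.

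*Upper bound.* Choose $D$ and $b$ so that $x_l(s_0)=\kappa(A)$ for some $l$. Then

$$\sum_{j\ne l}x_j(s_0)+ns_0=-\kappa(A),$$

so some entry of $z(s_0)$ is at most $-\kappa(A)/(2n-1)$. By monotonicity,

$$\|z(s)\|\ge\frac{\kappa(A)}{2n-1}\qquad\text{for all }s\in\mathbb R. \tag{4.3}$$

Fix $\theta>\tau$. Using the map of Lemma 4(ii) for this $\theta$, define for $t\in[0,1]$

$$\zeta(t,s)=\big(y(t\,x(s),\,nsr^+),\ s\big),\qquad k(t)=\min_s\|\zeta(t,s)\|.$$

The map $\zeta$ is continuous, and it is nondecreasing in $s$. Since $\|\zeta(t,s)\|\ge|s|$, the minimum may be taken over a compact interval independent of $t$. Thus $k$ is continuous, and $k(0)=0$.

For fixed $t$, the sum of the largest and smallest entries of $\zeta(t,s)$ is continuous and tends to $\pm\infty$ as $s\to\pm\infty$. So it vanishes at some $s$. By monotonicity, this $s$ minimizes $\|\zeta(t,s)\|$, and $\zeta(t,s)$ is balanced at level $k(t)$. If $k(t)=\theta$, then $\theta$ would be admissible, contrary to $\theta>\tau$. Hence $k$ never takes the value $\theta$, and so $k(1)<\theta$.

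Consequently there is an $s$ with $|s|\le\theta$ and $\|y(x(s),nsr^+)\|\le\theta$. Lemma 4(iii) gives $\|z(s)\|\le3\theta$. By (4.3), $\kappa(A)\le3(2n-1)\theta$. Now let $\theta$ decrease to $\tau$.

*Computation.* With $f=nsr^+$, each of the $2n$ numbers $c_i^\pm$ is the maximum of two affine functions of $(s,\theta)$. The resulting arrangement of at most $2n$ lines divides the plane into $O(n^2)$ closed convex cells, on each of which all $c_i^\pm$ are affine. Fix a cell and the two entries of $(y,s)$ that equal $\theta$ and $-\theta$. Maximizing an admissible $\theta$ is then a linear program in $(y,s,\theta)$. So $O(n^4)$ linear programs determine $\tau$. □

The next two theorems show that, under complexity assumptions, the growth of this ratio with $n$ cannot be avoided.

**Theorem 5.** *Unless P = NP, there is no polynomial-time bound of constant ratio for strong SDD₁-B matrices, even when $B^+$ is upper triangular with unit diagonal.*

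*Proof.* Fix a small rational $\delta>0$ and take an instance from Lemma 5. Apply Lemma 7 with $m=\lceil(|U|R+2)/\delta\rceil$. Add one index $p$ to $S_0$, with a zero row and column in $W$ and a zero row in $F$. Put

$$S=S_0\cup\{p\},\qquad\sigma=|S|,\qquad L=\sigma(R+1)^2,\qquad\lambda=1-1/L.$$

Let $g_p=(R+1)\sigma$ and $g_i=1$ for $i\in S_0$, and define

$$A=\begin{pmatrix}I-\lambda W+Lge^T&-LF\\0&I\end{pmatrix}.$$

Each row of $W$ has an off-diagonal zero, and $|F_{ij}|\le1\le g_i$. So $r_i^+=Lg_i$ on $S$ and $r_i^+=0$ on $T$, and

$$B^+=\begin{pmatrix}I-\lambda W&-L(F+ge^T)\\0&I\end{pmatrix}.$$

By Lemma 2(iii), $A$ is a strong SDD₁-B matrix.

Again only sets $J\subseteq S$ matter. For such a set put

$$y=LZDg\ge0,\qquad\nu=\frac{y}{1+e^Ty},\qquad\Pi=I-\nu e^T.$$

By the Sherman–Morrison formula, the rows of $A_J^{-1}$ indexed by $S$ form the matrix $\Pi\,(Z,\ LZDF)$. Since $\|\Pi\|\le\sigma$, (2.6) gives

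$$\Big|\,\|A_J^{-1}\|/L-\|\Pi Y_J\|\,\Big|\le1. \tag{4.4}$$

We have $y_i\ge L$ for $i\in J$, and $y_i\le L(R+1)$ for $i\ne p$. Also $\|e^TY_J\|_1\le|J|$. Hence every row $i\ne p$ of $\Pi Y_J$ has 1-norm at most $1+\nu_i|J|\le R+2\le\delta m$.

Row $p$ has 1-norm $\nu_p\|e^TY_J\|_1$. Here $\nu_p\le1$, and $\nu_p\ge1/2$ when $p\in J$, by the choice of $g_p$.

*Case 1.* If $\mathrm{val}\le\delta^2$, then $\|e^TY_J\|_1\le\delta m+|U|R\le2\delta m$ for every $J$. By (4.4), $\kappa(A)/L\le2\delta m+1\le3\delta m$.

*Case 2.* If $\mathrm{val}=1$, take the set of Lemma 7(iii) together with $p$. Then $\|e^TY_J\|_1\ge m-|U|R$. By (4.4), $\kappa(A)/L\ge(m-|U|R)/2-1\ge(1-\delta)m/2$.

The quotient $(1-\delta)/(6\delta)$ of the two thresholds is arbitrarily large for small $\delta$, which proves the theorem. □

**Theorem 6.** *From a bipartite graph $\Gamma$ with $m$ vertices on each side one can construct, in polynomial time, a strong SDD₁-B matrix $A$ of order $n=2m+1$ with*

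$$\frac{\operatorname{bic}(\Gamma)-5}{3}\le\frac{\kappa(A)}n\le6\operatorname{bic}(\Gamma)+8. \tag{4.5}$$

*Hence, if SSEH holds and NP ⊄ BPP, strong SDD₁-B matrices admit no polynomial-time bound of ratio $O(n^{1-\varepsilon})$ for any fixed $\varepsilon\in(0,1)$.*

*Proof.* Let the sides be $U$ and $V$. Add an isolated vertex $o$ to $V$, and put $S=V\cup\{o\}$. Let $H\in\{0,1\}^{S\times U}$ have $H_{vu}=1$ exactly when $v$ and $u$ are not adjacent. Define

$$M=\begin{pmatrix}\frac1nI&-\frac1mH\\0&I\end{pmatrix},\qquad g=\begin{pmatrix}e\\me\end{pmatrix},\qquad A=M+ge^T.$$

The off-diagonal entries of $M$ are nonpositive, and each row contains an off-diagonal zero. So $r^+=g$ and $B^+=M$. By Lemma 2(iii), $A$ is a strong SDD₁-B matrix.

For $J\subseteq S\cup U$, put $J_S=J\cap S$, $J_U=J\cap U$ and $k_v=\sum_{u\in J_U}H_{vu}$. The matrix $M_J^{-1}$ is nonnegative. Its row sums lie in $[n,2n]$ on $J_S$ and equal 1 elsewhere. The vector $y=M_J^{-1}Dg$ has entries

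$$y_v=n(1+k_v)\ \ (v\in J_S),\qquad y_u=m\ \ (u\in J_U),\qquad y_i=0\ \ (i\notin J).$$

By the Sherman–Morrison formula,

$$\big|\,\|A_J^{-1}\|-\Psi_J\,\big|\le2n,\qquad\Psi_J:=\frac{\|y\|\;e^TM_J^{-1}e}{1+e^Ty}. \tag{4.6}$$

Write $k=\operatorname{bic}(\Gamma)$.

*Lower bound.* Let $J$ consist of $o$ and the vertices of a $K_{k,k}$. Then $\|y\|=n(k+1)$, $e^TM_J^{-1}e\ge n(k+1)$ and

$$1+e^Ty=1+km+kn+n(k+1)\le3n(k+1).$$

So $\Psi_J\ge n(k+1)/3$, and (4.6) gives the first inequality in (4.5).

*Upper bound.* If $J_S$ is empty, then $\Psi_J\le n$. Otherwise let $a=|J_S|$, let $\ell=|J_U|$, and let $\bar k$ be the mean of $k_v$ over $J_S$. Since $e^TM_J^{-1}e\le3na$,

$$\Psi_J\le3n\eta,\qquad\eta:=\frac{1+\max_{v\in J_S}k_v}{1+\bar k}\le\min\Big\{a,\ \frac{1+\ell}{1+\bar k}\Big\}.$$

Suppose that $\eta\ge2j$, where $j=k+1$. Then $a\ge2j$, $\ell\ge j$ and $\ell\ge2j\bar k$. Choose a $j$-element subset of $J_U$ uniformly at random. The expected number of vertices of $J_S$ with a non-neighbour in it is at most $a\bar kj/\ell\le a/2$. So some such subset has at least $a/2\ge j$ common neighbours, and none of them is $o$. This gives a $K_{k+1,k+1}$ in $\Gamma$, a contradiction.

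Hence $\Psi_J\le6n(k+1)$ for every $J$. Lemma 1(ii) and (4.6) give the second inequality in (4.5).

Finally, by (4.5) the values of $\kappa(A)$ in the two cases of Lemma 6 differ by at least a constant multiple of $n^{1-2\delta}$ for large $n$. Taking $\delta=\varepsilon/3$ proves the last assertion. □

**Example 2.** For $0<\varepsilon\le0.01$, consider

$$A=\begin{pmatrix}3&1+\varepsilon&2\\2&3&1+\varepsilon\\1+\varepsilon&2&3\end{pmatrix},\qquad B^+=\begin{pmatrix}1&\varepsilon-1&0\\0&1&\varepsilon-1\\\varepsilon-1&0&1\end{pmatrix}.$$

Since $B^+$ is SDD, $A$ is a strong SDD₁-B matrix. It is not an H-matrix. Lemma 1(ii) gives $\kappa(A)=(4+\varepsilon)/3$, while $\kappa(B^+)=1/\varepsilon$. Every bound derived from (4.1) is therefore at least $2/\varepsilon$. The bound of Theorem 4 is at most $15\kappa(A)=20+5\varepsilon$.

## 5. Conclusions

For SDD₁ matrices with diagonal entries in $(0,1]$, the optimal error constant lies between $\|A^{-1}\|_\infty$ and $2\|A^{-1}\|_\infty$. Unless P = NP, the factor 2 is the exact limit for polynomial-time bounds, already on strong SDD₁ matrices. For strong SDD₁-B matrices a ratio linear in $n$ is attainable, and its exponent is optimal if SSEH holds and NP ⊄ BPP. These guarantees require a linear solve, an inversion or linear programming, so they cost more than entrywise formulas.

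Two questions are not settled here. For strong SDD₁ matrices with unrestricted positive diagonals, our results place the best ratio only between 2 and 3. Also, the reductions use rows that are far from diagonally dominant, so they do not determine the best ratios for the smaller classes of SDD matrices and B-matrices.
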